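# A Bonferroni inequality for all-subsets model selection with arbitrary design and independent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider penalized least squares selection among all subsets of $m$ fixed regressors. The errors are independent, with laws in an arbitrary class. Let $\Psi_n(t)$ be the largest probability, over this class, that a unit linear combination of $n$ errors exceeds $t$ in absolute value. We prove that the overfitting probability at penalty $c$ is at most $C_\eta\,m\,\Psi_n(\sqrt c/(1+\eta))$, where $C_\eta$ depends only on $\eta>0$. No condition is placed on the design, on the size of the candidate models, or on the moments or regularity of the error laws. Under a separation condition on the signal, the same bound covers underfitting. In the worst case over designs with any number of rows, this determines the penalty needed to prevent overfitting within a factor $1+o(1)$. The result depends on the lattice of subsets: for general families with the same numbers of models and the same dimensions, the penalty may have to be doubled.

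## 1 Introduction and notations

Let $Y=X\theta_0+\varepsilon\in\mathbb R^n$, where $X$ is a deterministic matrix with columns $x_1,\dots,x_m$. We allow $m>n$. For $P\subset\{1,\dots,m\}$, let $V_P$ be the span of $\{x_i:i\in P\}$ and $\Pi_P$ the orthogonal projection on it. The projection on any other subspace $W$ is written $\Pi_W$, and $|\cdot|$ denotes both Euclidean norm and cardinality. The true model is $P_0=\{i:\theta_{0,i}\ne0\}$. Given a penalty $c>0$, it is estimated by minimizing

$$
|Y-\Pi_PY|^2+c\,|P| \tag{1}
$$

over all $P$. Following Guyon and Yao [11], the *overfitting set* $M^+$ is the event that some minimizer strictly contains $P_0$. The *underfitting set* $M^-$ is the event that some minimizer does not contain $P_0$.

Throughout, $\mathcal F$ is an arbitrary class of laws on $\mathbb R$, and $\varepsilon_1,\dots,\varepsilon_n$ are independent with laws in $\mathcal F$. A class with one element gives i.i.d. errors. Put

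$$
\Psi_n(t)=\sup\,\mathbb P\big(|\langle u,\varepsilon\rangle|>t\big), \tag{2}
$$

where the supremum is over $|u|\le1$ and over all such error vectors.

A single superfluous regressor lowers (1) with probability at most $\Psi_n(\sqrt c)$. If regressors were tried one at a time, Bonferroni's inequality would bound the total error by $m\Psi_n(\sqrt c)$. The criterion, however, tries $2^m$ models, and nearly collinear regressors span directions that resemble none of them. We show that the Bonferroni bound survives:

$$
\mathbb P(M^+)\le C_\eta\,m\,\Psi_n\big(\sqrt c/(1+\eta)\big). \tag{3}
$$

The constant does not depend on $n$, $m$, $c$, the design or the class $\mathcal F$.

Rare outliers show where the difficulty lies. Suppose that each error is $\pm1$ with probability $m^{-0.6}$ and is zero otherwise. A search over $m$ sparse directions can catch one outlier but not two, so (3) asks for a penalty slightly above $1$. Yet there are about $m^k$ models of size $k$, which is enough, as far as counting goes, to catch nearly $5k/3$ outliers. We must prove that spans of $k$ columns cannot do this, however ill-conditioned the design is.

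Guyon and Yao [11] obtained finite-sample bounds for regression under exponential moments, bounded regressors and a lower bound on the eigenvalues of the design. They treated stable errors separately, in a location model. For Gaussian or sub-Gaussian errors, a union bound over models leads to penalties of order $\log m$ [9, 5, 6, 16], and [10] replaces eigenvalue conditions by a separation margin. Under moment conditions, the bounds of [4] sum a polynomial tail over all candidate models, while the condition of [13] involves a sparse eigenvalue of the design. Suprema of linear forms are compared with single forms in [14], up to constant factors and under a moment-doubling condition. We know of no published bound of the form (3) for general error laws.

Our proof borrows three ideas. The treatment of large summands is Hoffmann-Jørgensen's stopping argument (see [15]). Bounding a corank by rescaling a sparse matrix and estimating its off-diagonal part comes from the theory of design matrices [3, 1, 7]; our rescaling is a regularized scatter estimate of the type studied in [12]. Merging over-represented configurations is close to the use of spread families in [2].

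Section 2 states the main inequalities and reduces them to a packing property. Section 3 derives bounds for the misfitting probabilities, and Section 4 applies them to several error laws. The packing property is proved in Appendices A and B.

## 2 Evaluation of the noise fitted by a submodel

### 2.1 Main results

**Theorem 1 (All subsets).** *For each $\eta>0$ there is a constant $C_\eta$ such that, for all $n$, $m$, $\mathcal F$, $X$ and $t>0$,*

$$
\mathbb P\Big(\exists S:\ |\Pi_S\varepsilon|^2>(1+\eta)\,t^2\,|S|\Big)\le C_\eta\,m\,\Psi_n(t).
$$

To isolate the role of subsets, call $(\mathcal W_k)_{k\ge1}$ an *$m$-family* if each $\mathcal W_k$ consists of at most $m^k/k!$ subspaces of dimension at most $k$, and all these subspaces lie in one subspace of $\mathbb R^n$ of dimension at most $m$. The spaces $V_S$, indexed by $k=|S|$, form an $m$-family.

**Theorem 2 (General families).**

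*(i) For each $\eta>0$ there is $C_\eta$ such that, for all $n$, $m$, $\mathcal F$, $t>0$ and every $m$-family,*

$$
\mathbb P\Big(\exists k,\ \exists W\in\mathcal W_k:\ |\Pi_W\varepsilon|^2>(2+\eta)\,t^2k\Big)\le C_\eta\,m\,\Psi_n(t).
$$

*(ii) This is false if $2+\eta$ is replaced by any number smaller than $2$, even for bounded, symmetric, i.i.d. errors.*

The difference between the two theorems comes from the next result. Give each coordinate $a\le n$ a random *mark* $\mu_a\in\{0,1,\dots,R\}$. A coordinate with mark $l\ge1$ has *cost* $\tau_l$. A set of marked coordinates *fits in $s$ bins* if it can be split into $s$ parts, each of total cost at most $B$.

**Proposition 3 (Packing property).** *Fix integers $R,r\ge1$ and numbers $\alpha,\delta\in(0,1)$. There is a constant $C$, depending only on these, with the following property. Let $B>0$ and $\tau_1\ge\dots\ge\tau_R\ge B/r$. Let the marks be independent, with $\mathbb P(\mu_a=l)\le e^{-\tau_l}$ for $l\ge1$. Then, for any design, the following holds with probability at least $1-Cme^{-B}$. For every nonempty $S$ and every $v\in V_S$ with $|v|^2\le|S|$, the set*

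$$
J(v)=\{a:\ \mu_a\ne0,\ |v_a|>\alpha\}
$$

*fits in $|S|$ bins after at most $\delta|S|$ of its elements are deleted.*

**Comments.**

(i) A union bound suggests that the total cost of $J(v)$ is at most about $|S|\log m$. Proposition 3 says more: each column has its own budget of about $\log m$, and the columns cannot pool what they leave unused.

(ii) The errors need not be centered or integrable, and $\mathcal F$ may change with $n$ and $m$.

(iii) Our constants $C_\eta$ are very large. The theorems locate the penalty to first order and say nothing about second-order terms.

### 2.2 Proofs

We use two standard inequalities. The first is Etemadi's [8]: if $\Sigma_j$ are the partial sums of finitely many independent variables, then

$$
\mathbb P\big(\max_j|\Sigma_j|>3x\big)\le3\max_j\mathbb P(|\Sigma_j|>x). \tag{4}
$$

For the second, let $\zeta_a\in\{0,\pm1\}$ be independent and symmetric, with $\mathbb P(\zeta_a\ne0)\le e^{-\tau}$ for some $\tau>0$. If $|u|\le1$ and $\max_a|u_a|\le b$, then

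$$
\mathbb P(|\langle u,\zeta\rangle|>x)\le2\exp\big(b^{-2}-\tau x/b\big). \tag{5}
$$

Indeed, $\log\mathbb Ee^{\tau\langle u,\zeta\rangle/b}\le e^{-\tau}\sum_a(\cosh(\tau u_a/b)-1)\le e^{-\tau}b^{-2}(\cosh\tau-1)\le b^{-2}$.

**Proof of Theorem 1 and Theorem 2(i).** By scaling, take $t=1$, and write $\pi=\Psi_n(1)$. Fix $\delta\le1/10$ with $1/\delta$ an integer, and set

$$
r=\delta^{-2}+1,\qquad \alpha=\delta/r,\qquad h=\alpha^2,\qquad e^{-B}=2^{h^{-2}+2}\,\pi .
$$

Constants $C$ depend only on $\delta$. If $\pi=0$, then $|\varepsilon|\le1$ almost surely and there is nothing to prove. We may therefore assume that $m\pi$ is positive and smaller than any prescribed constant. In particular $B>0$. Steps 1 to 3 apply to any $m$-family.

*Step 1. Large summands.* Let $\ell_a$ be the diagonal entries of the projection on the common subspace, so that $\sum_a\ell_a\le m$. Put $H_a=\sqrt{\ell_a}\,|\varepsilon_a|\,1\{|\varepsilon_a|>1\}$. We claim that

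$$
\sum_a\mathbb P(H_a>y)\le438\,m\pi/y^2,\qquad 0<y\le1. \tag{6}
$$

Let each coordinate with $\ell_a>y^2/72$ form its own group; it contributes at most $\pi$. Arrange the other coordinates in groups with $\sum\ell_a\le y^2/36$, all but one of which have $\sum\ell_a>y^2/72$. There are at most $73m/y^2$ groups in all.

In a group of the second kind, $H_a>y$ forces a partial sum of the variables $\sqrt{\ell_a}\,\varepsilon_a$ to exceed $y/2$ in absolute value. By (4), this has probability at most $3\pi$. By independence, the group contributes at most $-\log(1-3\pi)\le6\pi$. This proves (6).

Let $H_{(1)}\ge H_{(2)}\ge\cdots$ be the ordered values. By (6) and independence,

$$
\mathbb P(H_{(j)}>\alpha/\sqrt j)\le(Cm\pi j)^j/j!.
$$

Hence, outside an event of probability $Cm\pi$, we have $H_{(j)}\le\alpha/\sqrt j$ for all $j$.

Now let $v$ lie in the common subspace, with $|v|^2=k$. Call the term $v_a\varepsilon_a$ *large* if $|\varepsilon_a|>1$ and $|v_a\varepsilon_a|>\alpha$. Since $|v_a|\le\sqrt{k\ell_a}$, a large term has $H_a>\alpha/\sqrt k$. There are thus fewer than $k$ large terms, and

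$$
\sum_{\text{large}}|v_a\varepsilon_a|\le\sqrt k\sum_{j<k}\frac{\alpha}{\sqrt j}\le2\alpha k. \tag{7}
$$

*Step 2. Blocks, values and costs.* For each nonzero $W\in\mathcal W_k$, choose a $\delta\sqrt k$-net of its sphere of radius $\sqrt k$, with at most $(3/\delta)^k$ points. Then

$$
(1-\delta)\sqrt k\,|\Pi_W\varepsilon|\le\max_{v\text{ in the net}}\langle v,\varepsilon\rangle. \tag{8}
$$

Fix a net point $v$ and divide its support into blocks. Each coordinate with $|v_a|>\alpha$ is a *single* block. The other coordinates form *diffuse* blocks, on each of which $v$ has norm at most $2\alpha$; on all but one of them the norm exceeds $\alpha$. The number of blocks is $N\le2k/\alpha^2$. Let $v^j$ be the restriction of $v$ to block $j$, and let $Z_j=\langle v^j,\varepsilon\rangle$.

Let $\xi_j$ be $\min(1,|Z_j|/|v^j|)$, rounded down to a multiple of $h$. For a diffuse block put $p_j(x)=\mathbb P(|Z_j|\ge x|v^j|)$. For a single block put

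$$
p_j(x)=p(x):=\sup_{F\in\mathcal F}F\{y:|y|\ge x\}.
$$

Block $j$ has *value* $\xi_j^2$ and *cost* $-\log p_j(\xi_j)$. Values and costs add over sets of blocks. We claim that

$$
\text{a set of blocks of value}>1\text{ has cost}>B. \tag{9}
$$

It suffices to consider a minimal such set $I$, which has at most $h^{-2}+1$ elements. Regard the $\xi_j$ as fixed numbers. On the single blocks of $I$, use laws that nearly attain $p(\xi_j)$. Choose signs $\sigma_j$ so that $\sigma_jZ_j\ge\xi_j|v^j|$ has at least half the probability of $|Z_j|\ge\xi_j|v^j|$. When all these independent events occur, the unit vector $u$ proportional to $\sum_I\sigma_j\xi_jv^j/|v^j|$ satisfies

$$
\langle u,\varepsilon\rangle\ge\Big(\sum_I\xi_j^2\Big)^{1/2}>1.
$$

So $\prod_Ip_j(\xi_j)\le2^{|I|}\pi<e^{-B}$, which proves (9).

*Step 3. A union bound.* In a diffuse block $j$, add up the terms $v_a\varepsilon_a$ in order, restarting from zero whenever the running sum exceeds $6\alpha$ in absolute value. Let $T_j$ count the restarts. By (4) and independence, $\mathbb P(T_j\ge i)\le(3\pi)^i$. A term in this block that is not large has absolute value at most $\alpha$. Therefore

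$$
|Z_j|\le6\alpha+7\alpha T_j+\sum_{\text{large, in block }j}|v_a\varepsilon_a|. \tag{10}
$$

The blocks are independent. Summing over the possible restart counts and the possible values of $(\xi_j)$ gives

$$
\mathbb P\Big(\sum_jT_j\ge k\Big)\le2^{N+k}(3\pi)^k,\qquad
\mathbb P(\text{total cost}>kB)\le(1+1/h)^Ne^{-kB}.
$$

Both bounds are at most $(C\pi)^k$. We sum them over net points, subspaces and $k$. Outside an event of probability $\sum_{k\ge1}(Cm\pi)^k/k!\le C'm\pi$, every net point has $\sum_jT_j<k$ and total cost at most $kB$. We assume from now on that this and (7) hold.

Call a block *excited* if $\xi_j\ge\delta$. Any $r$ excited blocks have value greater than $1$, so by (9) there are fewer than $rk$ excited blocks. We bound the excited diffuse blocks by (10), and the single blocks with $|\varepsilon_a|>1$ by (7). Every other block satisfies $|Z_j|\le|v^j|(\xi_j+h)$.

Let $U$ be the total value of all blocks except the excited diffuse ones. The Cauchy–Schwarz inequality gives

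$$
\langle v,\varepsilon\rangle\le\sqrt{kU}+h\sqrt{kN}+6\alpha rk+9\alpha k\le\sqrt{kU}+7\delta k. \tag{11}
$$

*Step 4. General families.* Group the blocks consecutively, closing a group as soon as its value exceeds $1$. A closed group has value at most $2$ and cost greater than $B$. There are at most $k-1$ closed groups, so $U\le2k$. With (8), (11) and $\delta$ small, this proves Theorem 2(i).

*Step 5. Subsets.* If $n<r$, a net of the unit sphere of $\mathbb R^n$ gives $\mathbb P((1-\delta)|\varepsilon|>1)\le(3/\delta)^r\pi$, which suffices. Assume that $n\ge r$.

Round $\min(1,|\varepsilon_a|)$ down to a multiple $x$ of $h$. If $x\ge\delta$, mark $a$ with the level $x$, at cost $-\log p(x)$. Levels with $p(x)=0$ are omitted, and at most $1/h$ levels remain. The proof of (9), applied to $r$ coordinates, shows that every level has cost at least $B/r$.

We can thus apply Proposition 3, excluding one more event of probability $Cme^{-B}\le C'm\pi$. For a net point $v\in V_S$ with $|S|=k$, the set $J(v)$ is exactly the set of excited single blocks. Delete at most $\delta k$ of them and put the rest in $k$ bins, each of cost at most $B$.

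Now add the unexcited blocks one at a time, always to a bin whose current cost is at most $B$. Such a bin exists because the total cost is at most $kB$. At the end, a bin of cost greater than $B$ returns to cost at most $B$ when its last block is removed. By (9), each bin therefore has value at most $1+\delta^2$. Hence

$$
U\le(1+\delta^2)k+\delta k\le(1+\delta)^2k.
$$

By (8) and (11), $|\Pi_S\varepsilon|\le\sqrt k\,(1+8\delta)/(1-\delta)$. Taking $\delta$ small proves Theorem 1. ∎

**Proof of Theorem 2(ii).** Let the errors be symmetric on $\{0,\pm1\}$, with $\mathbb P(\varepsilon_a\ne0)=\rho$. For every integer $q\ge1$ and every $\eta>0$,

$$
\sup_n\Psi_n(\sqrt q+\eta)\le C_{q,\eta}\,\rho^{q+1}. \tag{12}
$$

To see this, take $|u|\le1$ and $b=\eta/(q+1)$. By (5), the coordinates with $|u_a|\le b$ contribute more than $\eta$ with probability at most $2e^{b^{-2}}\rho^{q+1}$. There are at most $b^{-2}$ other coordinates. They contribute at most $\sqrt q$ unless $q+1$ of their errors are nonzero. This proves (12).

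Fix $k\ge2$. Take $n=m$ and $\rho=m^{-\beta}$, where $1/2<\beta<k/(2k-1)$. By (12), $m\Psi_m(1+\eta)\to0$ as $m\to\infty$.

Independently of $\varepsilon$, draw $\lfloor m^k/k!\rfloor$ independent vectors, each uniform among those with $2k-1$ entries $\pm1$ and all other entries zero. Extend each to a $k$-dimensional subspace. These subspaces form an $m$-family.

With probability tending to one, at least $m\rho/2$ errors are nonzero. For large $m$, each drawn vector then agrees with $\varepsilon$ on its own support with conditional probability at least $(\rho/8)^{2k-1}$. Since $m^k\rho^{2k-1}\to\infty$, some $W$ satisfies $|\Pi_W\varepsilon|^2\ge2k-1$ with probability tending to one. By averaging, the same is true for a sequence of deterministic families. Finally, $(2k-1)/(k(1+\eta)^2)$ can be made arbitrarily close to $2$. ∎

## 3 Bounds for the misfitting probabilities

For $0<\eta\le1$, define the separation margin

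$$
\Delta_\eta=\min\left\{\frac{\operatorname{dist}(X\theta_0,V_P)^2}{|P_0\setminus P|}:\ P\not\supset P_0,\ \ |P\setminus P_0|\le\frac2\eta\,|P_0\setminus P|\right\},
$$

with $\min\emptyset=\infty$. It is analogous to the constant $\Delta_2$ of [11] and to the margin of [10].

**Theorem 4.** *For $0<\eta\le1$ there is $C_\eta$ such that, for every design, parameter, class $\mathcal F$ and penalty $c>0$,*

$$
\mathbb P(M^+)\le C_\eta\,m\,\Psi_n\big(\sqrt c/(1+\eta)\big).
$$

*If $\Delta_\eta>16c/\eta$, the same bound holds for $\mathbb P(M^+\cup M^-)$.*

**Proof.** Put $t=\sqrt c/(1+\eta)$. For a model $P$, write $k=|P\setminus P_0|$ and $j=|P_0\setminus P|$. Apply Theorem 1 to the columns $(I-\Pi_{P_0})x_i$. Outside an event of probability $C_\eta m\Psi_n(t)$,

$$
|(\Pi_{P\cup P_0}-\Pi_{P_0})\varepsilon|^2\le ck/(1+\eta)\quad\text{for all }P. \tag{13}
$$

This excludes $M^+$.

Let $W_P$ be the orthogonal complement of $V_P$ in $V_{P\cup P_0}$. Indexed by $k+j\ge1$, these spaces form an $m$-family. By Theorem 2(i), we may also assume that $|\Pi_{W_P}\varepsilon|^2\le3c(k+j)$ for all $P$.

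The value of (1) at $P$, minus its value at $P_0$, equals

$$
|\Pi_{W_P}Y|^2-|(\Pi_{P\cup P_0}-\Pi_{P_0})\varepsilon|^2+c(k-j).
$$

By (13), this is at least

$$
\Big(\operatorname{dist}(X\theta_0,V_P)-\sqrt{3c(k+j)}\Big)_+^2+\frac{\eta ck}2-cj .
$$

Let $j\ge1$. If $k>2j/\eta$, this expression is positive. Otherwise $k+j\le3j/\eta$ and the distance exceeds $4\sqrt{cj/\eta}$, so it is again positive. This excludes $M^-$. ∎

Let $\Psi=\sup_n\Psi_n$. Let $O(m,c)$ be the supremum of $\mathbb P(M^+)$ over all sample sizes, all designs with $m$ columns, all parameters, and all independent errors with laws in $\mathcal F$.

**Corollary 5.** *For $0<\eta\le1$,*

$$
1-e^{-m\Psi(\sqrt c)}\ \le\ O(m,c)\ \le\ C_\eta\,m\,\Psi\big(\sqrt c/(1+\eta)\big).
$$

*Along any sequence of triples $(\mathcal F,m,c)$, the condition $m\Psi(\sqrt c)\to0$ is therefore necessary for $O(m,c)\to0$. It is sufficient once $c$ is multiplied by a suitable factor $1+o(1)$.*

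**Proof.** The upper bound is Theorem 4. For the lower bound, choose $n$, $u$ and error laws that nearly attain $\Psi(\sqrt c)$. Take $\theta_0=0$, and let the columns be $m$ copies of $u$ on disjoint sets of rows. The $m$ events that one column strictly lowers (1) are independent, and each implies $M^+$. For the last assertion, let $\eta\to0$ slowly enough. ∎

## 4 Applications

Say that $c_m^*$ is *critical* if, as $m\to\infty$, $O(m,\kappa c_m^*)$ tends to $0$ for every $\kappa>1$ and to $1$ for every $0<\kappa<1$.

### 4.1 Rare outliers

Let the errors be symmetric on $\{0,\pm1\}$, with $\mathbb P(\varepsilon_a\ne0)=m^{-\beta}$. Assume that $0<\beta<1$ and that $1/\beta$ is not an integer. Put $q=\lfloor1/\beta\rfloor$.

By (12), $m\Psi(t)\to0$ for $t>\sqrt q$. For $t<\sqrt q$, a vector with $q$ equal entries gives $m\Psi(t)\ge2^{-q}m^{1-q\beta}\to\infty$. The critical penalty is therefore the integer $\lfloor1/\beta\rfloor$, whereas counting models suggests $1/\beta$.

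### 4.2 Exponential and polynomial moments

For the density $e^{-|y|}/2$, we have $\mathbb Ee^{\lambda\langle u,\varepsilon\rangle}\le(1-\lambda^2)^{-1}$ whenever $|u|\le1$ and $0<\lambda<1$. Also $\Psi(t)\ge e^{-t}$. Thus $\log\Psi(t)\sim-t$, and $(\log m)^2$ is critical.

Next let $\mathcal F$ consist of all centered laws with $\mathbb E|\varepsilon_a|^q\le1$, where $q\ge2$. Rosenthal's inequality and three-point laws give $\Psi(t)\asymp t^{-q}$ for $t\ge1$. Hence $O(m,c)\to0$ if and only if $c/m^{2/q}\to\infty$. No eigenvalue of the design enters this condition.

### 4.3 Errors with infinite variance

For i.i.d. symmetric stable errors of index $\alpha_0\in(0,2)$, we have $\Psi_n(t)=\mathbb P(|\varepsilon_1|>t\,n^{1/2-1/\alpha_0})$. Theorem 4 gives

$$
\mathbb P(M^+)\le C\,m\,\big(c/n^{(2-\alpha_0)/\alpha_0}\big)^{-\alpha_0/2}.
$$

This is the rate obtained in [11, Proposition 10] for a location model, now valid for every design. Here $\Psi\equiv1$, so Corollary 5 does not show that the dependence on $m$ is sharp at a given $n$.

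## A Two lemmas on families of partitions

In this appendix, $\Omega$ is a finite set with a measure $\mathbb P$ of total mass $w>0$, and every point has positive mass. Each $\omega$ carries a finite set $\mathcal D(\omega)$ of objects. An object $D$ has an integer size $s(D)\ge1$, and $\sum_{D\in\mathcal D(\omega)}s(D)\le k$.

A *cluster* is a nonempty set of objects, and its size is the sum of their sizes. An object or cluster *occurs* if it is used at some $\omega$.

**Lemma 6 (Grouping).** *Let $\lambda,z>0$ satisfy $\sum_Ds(D)z^{s(D)}\le\lambda wk$, the sum being over the objects that occur. Then each $\mathcal D(\omega)$ has a partition $\mathcal A(\omega)$ into clusters, and the clusters that occur have weights $q_A$, such that*

$$
\lambda q_A\ge z^{s(A)}, \tag{14}
$$

$$
\sum_As(A)\,q_A\le2wk, \tag{15}
$$

*and, for every set $\mathcal T$ of at least two of these clusters,*

$$
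\mathbb P(\mathcal T\subset\mathcal A)\le e\,\lambda^{|\mathcal T|-1}\prod_{A\in\mathcal T}q_A. \tag{16}
$$

**Proof.** Maximize

$$
\int\sum_{A\in\mathcal A(\omega)}\log(\lambda q_A)\,d\mathbb P-\sum_Aq_A
$$

over all partitions and all weights $q_A\ge0$, subject to $\lambda q_{\{D\}}\ge z^{s(D)}$ for every object $D$ that occurs.

For given partitions, put $\nu_A=\mathbb P(A\in\mathcal A)$. The best weight is $\max(\nu_A,z^{s(A)}/\lambda)$ for a one-object cluster, and $\nu_A$ otherwise. There are finitely many choices of partitions, so a maximizer exists. It satisfies (15), because $\sum_As(A)\nu_A\le wk$.

Suppose that a cluster $A$ with several objects occurs. Split it into its objects wherever it occurs, and set its weight to zero. The functional changes by at least

$$
\nu_A\big[\log z^{s(A)}-\log(\lambda\nu_A)+1\big].
$$

This cannot be positive, which gives (14).

Suppose that $\nu=\mathbb P(\mathcal T\subset\mathcal A)>0$. Merge the clusters of $\mathcal T$ wherever they all occur, and add $\nu$ to the weight of their union. The functional changes by at least

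$$
\nu\Big[\log(\lambda\nu)-\sum_{A\in\mathcal T}\log(\lambda q_A)-1\Big].
$$

This cannot be positive either, which gives (16). ∎

The next lemma shows that, under (16), strong cancellation between clusters is confined to one subspace of small dimension. No bound on the coefficients is assumed.

**Lemma 7 (Removing cancellation).** *Suppose that partitions $\mathcal A(\omega)$ and positive weights $q_A$ satisfy (15) and (16). Attach to each cluster an $n\times s(A)$ matrix $X_A$. Suppose that*

$$
v(\omega)=\sum_{A\in\mathcal A(\omega)}X_A\beta_A(\omega),\qquad|v(\omega)|^2\le k.
$$

*Then, for each $\gamma\in(0,1)$, there is a subspace $E\subset\mathbb R^n$ with*

$$
\dim E\le80\,\gamma^{-1}\lambda wk^2\log(ek/\gamma) \tag{17}
$$

*such that, outside a set of mass $12\gamma w$,*

$$
\sum_{A\in\mathcal A(\omega)}|(I-\Pi_E)X_A\beta_A(\omega)|^2\le k/\gamma. \tag{18}
$$

**Proof.** Set $\beta_A(\omega)=0$ when $A\notin\mathcal A(\omega)$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

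*Step 1. Rescaling.* Choose $\sigma>0$ with $\sigma\sum_A\|X_A\|_2^2\le wk$. For positive definite matrices $Q_A$, put $\varrho(\omega)=k^{-1}\sum_A\beta_A'Q_A\beta_A$. Minimize

$$
k\int\log(1+\varrho)\,d\mathbb P+\sum_A\big(\sigma\operatorname{tr}Q_A-\gamma q_A\log\det Q_A\big).
$$

This function tends to infinity when an eigenvalue of some $Q_A$ tends to $0$ or $\infty$, so it has a minimizer. At the minimizer, put

$$
b_A=Q_A^{1/2}\beta_A/\sqrt{1+\varrho},\qquad M_{AA'}=\int b_Ab_{A'}'\,d\mathbb P.
$$

The first-order condition and the definition of $\varrho$ give

$$
M_{AA}+\sigma Q_A=\gamma q_AI,\qquad \sum_A|b_A|^2=\frac{k\varrho}{1+\varrho}\le k. \tag{19}
$$

In particular,

$$
\int|b_A|^2d\mathbb P\le d_A:=\gamma s(A)q_A,\qquad\sum_Ad_A\le2\gamma wk.
$$

It follows that $\mathbb P(\varrho>1)\le4\gamma w$.

*Step 2. The off-diagonal part.* Let $K$ be the symmetric block matrix with zero diagonal blocks and with $K_{AA'}=M_{AA'}/(\gamma\sqrt{q_Aq_{A'}})$ for $A\ne A'$. For $A\ne A'$, define

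$$
\psi(A,A')=\int|b_A|^2\,1\{A'\in\mathcal A\}\,d\mathbb P.
$$

The Cauchy–Schwarz inequality gives

$$
\|K\|_2^2\le\sum_{A\ne A'}\frac{\psi(A,A')\,\psi(A',A)}{\gamma^2q_Aq_{A'}}. \tag{20}
$$

Let $\mathcal N_A$ be the set of $A'\ne A$ with $\psi(A,A')>4\lambda d_Aq_{A'}$. Since $\sum_{A\ne A'}s(A)\psi(A',A)\le kd_{A'}$, the terms of (20) with $A'\notin\mathcal N_A$ add up to at most

$$
\frac{4\lambda}{\gamma}\sum_{A'}kd_{A'}\le8\lambda wk^2.
$$

To treat the other terms, fix $A$ and put $L=d_A^{-1}\sum_{A'\in\mathcal N_A}\psi(A,A')$. Then $\lambda\sum_{A'\in\mathcal N_A}q_{A'}\le L/4$.

Complete $|b_A|^2d\mathbb P/d_A$ to a probability $\mathbb P'$ by adding a point at which $\mathcal A$ is empty. Under $\mathbb P'$, the count $N=|\mathcal A\cap\mathcal N_A|$ has mean $L$. For nonempty $\mathcal T\subset\mathcal N_A$, we apply (16) to $\mathcal T\cup\{A\}$ and use $|b_A|^2\le k$ to obtain

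$$
\mathbb P'(\mathcal T\subset\mathcal A)\le\frac{ek}\gamma\prod_{A'\in\mathcal T}\lambda q_{A'}.
$$

This bound also holds for empty $\mathcal T$. By Jensen's inequality,

$$
e^L\le\mathbb E'e^N=\sum_{\mathcal T\subset\mathcal N_A}(e-1)^{|\mathcal T|}\,\mathbb P'(\mathcal T\subset\mathcal A)\le\frac{ek}\gamma\,e^{(e-1)L/4}.
$$

Thus $L\le2\log(ek/\gamma)$. Moreover, (16) gives $\psi(A',A)\le ek\lambda q_Aq_{A'}$. The terms of (20) with $A'\in\mathcal N_A$ therefore add up to at most

$$
\frac{ek\lambda}{\gamma^2}\cdot2\log(ek/\gamma)\sum_Ad_A\le4e\,\gamma^{-1}\lambda wk^2\log(ek/\gamma).
$$

Altogether, $\|K\|_2^2\le20\gamma^{-1}\lambda wk^2\log(ek/\gamma)$.

*Step 3. The subspace.* Let $\widehat X$ be the matrix with column blocks $\sqrt{\gamma q_A}\,X_AQ_A^{-1/2}$. By (19), $I+K$ is positive semidefinite, and

$$
\operatorname{tr}\widehat X(I+K)\widehat X'=\int\frac{|v|^2}{1+\varrho}\,d\mathbb P+\sigma\sum_A\|X_A\|_2^2\le2wk.
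$$

Let $F$ be the span of the eigenvectors of $K$ with eigenvalues below $-1/2$, and let $E=\widehat XF$. Then $\dim E\le4\|K\|_2^2$, which gives (17).

In the order of positive semidefinite matrices, $I-\Pi_F\le2(I+K)$. Hence

$$
\|(I-\Pi_E)\widehat X\|_2^2\le\|\widehat X(I-\Pi_F)\|_2^2\le4wk.
$$

Since $M_{AA}\le\gamma q_AI$, this implies

$$
\int\frac1{1+\varrho}\sum_A|(I-\Pi_E)X_A\beta_A|^2\,d\mathbb P\le4wk.
$$

By Markov's inequality, (18) fails on a part of $\{\varrho\le1\}$ of mass at most $8\gamma w$. Together with $\mathbb P(\varrho>1)\le4\gamma w$, this proves the lemma. ∎

## B Proof of Proposition 3

We treat the levels in order of decreasing cost. At each level we merge columns into clusters and attach almost every relevant coordinate to a cluster. Each merger lowers the bound on the number of possible clusters by a factor of about $e^{-\tau}$, where $\tau$ is the current cost. This saving pays for the space wasted in one bin.

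*Step 0. Set-up.* Put $\delta_1=\delta/(16R)$ and $\gamma=\delta_1\alpha^2/12$. Choose $\kappa\in(0,1/2)$ so small that

$$
16(4r+1)\kappa\le\delta_1\alpha\sqrt\gamma. \tag{21}
$$

The constants $g_0,C_1,C_2,C_*$ below depend only on $R,r,\alpha,\delta$. The constant $C_*$ is chosen last, and large.

For $k\in\{1,2,4,\dots\}$ with $k\le2m$, put $\Lambda=\log(ek)$. Let $\Omega$ be the set of mark configurations of positive probability for which the conclusion fails for some $S$ with $k/2<|S|\le k$. Let $w=\mathbb P(\Omega)$. We shall prove that

$$
w\le C_*\,me^{-B}\Lambda^{-2}. \tag{22}
$$

Summing over these $k$ then proves the proposition.

We may assume that $C_*me^{-B}<1$, since otherwise the proposition is trivial. Then $B>\log C_*$ is as large as we wish, and $\Lambda\le B+2$. Suppose that (22) is false. For each $\omega\in\Omega$, fix a failing pair $S(\omega),v(\omega)$. Call the elements of $J(v(\omega))$ the *items* at $\omega$. There are at most $k/\alpha^2$ of them.

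A *parcel* consists of a nonempty set of columns, together with a set of coordinates carrying specified nonzero marks. Its size is its number of columns, and its cost is the total cost of its coordinates. Define

$$
N_s(\Gamma,\tau)=w\,(\Gamma m/w)^s\,e^{-(s-1)\tau}.
$$

For $l=0,\dots,R$, we construct sets of parcels $\mathcal D_l(\omega)$ with four properties.

(a) Their column sets partition $S(\omega)$. Their coordinate sets are disjoint sets of items with marks at most $l$, and the specified marks are the actual ones.

(b) The coordinates of a parcel of size $s$ fit in $s$ bins.

(c) At most $N_s(\Gamma_l,\tau_l)$ different parcels of size $s$ occur as $\omega$ ranges over $\Omega$, where $\Gamma_l=(C_1\Lambda)^l$ and $\tau_0=\tau_1$.

(d) The number of items with mark at most $l$ that lie in no parcel has integral at most $8l\delta_1wk$ over $\Omega$.

For $l=R$, the bound in (d) is $\delta wk/2$. On the other hand, (a), (b) and the definition of $\Omega$ force more than $\delta|S(\omega)|>\delta k/2$ items to be left out at every $\omega$. This contradiction will prove (22).

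For $l=0$, take the individual columns, with no coordinates. Now assume that stage $l-1$ is complete, and write $\tau=\tau_l$ and $\Gamma=\Gamma_{l-1}$. Since $\tau\le\tau_{l-1}$, at most $N_s(\Gamma,\tau)$ parcels of size $s$ occur. By the *loss* of a step we mean the integral over $\Omega$ of the number of items with mark $l$ that it abandons.

*Step 1. Merging.* Put

$$
g=g_0\Lambda,\qquad\lambda=\frac{e^\tau}{gk},\qquad z=\frac{we^\tau}{4g\Gamma m},
$$

where $g_0\ge2$. Then

$$
\sum_{s\ge1}sN_s(\Gamma,\tau)z^s=we^\tau\sum_{s\ge1}s(4g)^{-s}\le\lambda wk.
$$

Lemma 6 therefore groups the parcels into clusters. By (14) and (15), the number of clusters of size $s$ that occur is at most

$$
2wk\lambda z^{-s}\le N_s(4g\Gamma,\tau). \tag{23}
$$

Apply Lemma 7, with $X_A$ the matrix of the columns in $A$. For $g_0$ large enough, (17) gives

$$
e^{-\tau}\dim E\le(\delta_1\alpha/8)^2\,wk. \tag{24}
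$$

Let $\Omega_1$ be the set where (18) holds. We abandon all items with mark $l$ at points outside $\Omega_1$. The loss is at most $12\gamma wk/\alpha^2=\delta_1wk$.

Let $U_A$ be the range of $(I-\Pi_E)X_A$. On $\Omega_1$, by (18) and the Cauchy–Schwarz inequality,

$$
v=\Pi_Ev+\sum_{A\in\mathcal A(\omega)}y_A,\qquad y_A\in U_A,\qquad\sum_A|y_A|\sqrt{s(A)}\le k/\sqrt\gamma. \tag{25}
$$

*Step 2. Lists.* For a cluster $A$ of size $s$, fix a $\kappa^2$-net of the unit sphere of $U_A$, with at most $(3/\kappa^2)^s$ points. The *list* of a net point $u$ is the set $\{a:|u_a|>\kappa/\sqrt s\}$. It has at most $s/\kappa^2$ elements. Write $u=u^\sharp+u^\flat$, where $u^\sharp$ is the restriction of $u$ to its list.

Set $C_1=12g_0\kappa^{-2}2^{1/\kappa^2}$. By (23), there are at most $N_s(\Gamma_l,\tau)$ ways to choose a cluster of size $s$, a point of its net and a subset of that point's list. A cluster with $U_A=\{0\}$ is given the empty list only.

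For $\omega\in\Omega_1$ and $y_A\ne0$, let $u_A$ be a net point within $\kappa^2$ of $y_A/|y_A|$, and give $A$ the list of $u_A$. If $y_A=0$, give $A$ the empty list and omit it from the sums below. We shall show that almost all items with mark $l$ are listed.

Put

$$
f(\omega)=v(\omega)-\sum_A|y_A|\,u_A^\sharp,\qquad\mathcal Z=\{f(\omega):\omega\in\Omega_1\}.
$$

The vector $f(\omega)$ agrees with $v(\omega)$ outside the lists, which contain at most $k/\kappa^2$ coordinates in all. The finite set $\mathcal Z$, the space $E$ and the nets are deterministic: they depend on the set $\Omega$, but not on a particular outcome.

Let $\varphi(x)=\min\{1,(2|x|/\alpha-1)_+\}$ and $\chi_a=1\{\mu_a=l\}$. At $\omega\in\Omega_1$, the number of unlisted items with mark $l$ is at most

$$
\sum_a\chi_a\varphi(f_a(\omega))\le e^{-\tau}k(\kappa^{-2}+4\alpha^{-2})+G\le\delta_1k+G, \tag{26}
$$

where

$$
G=\max_{f\in\mathcal Z}\Big|\sum_a(\chi_a-\mathbb E\chi_a)\varphi(f_a)\Big|.
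$$

The last inequality in (26) holds because $\tau\ge B/r$ is large.

*Step 3. Unlisted items are few.* We work on the whole probability space. Let $\zeta_a=\sigma_a\chi_a$, where the $\sigma_a$ are independent random signs, independent of the marks. The function $\varphi$ vanishes at zero and has Lipschitz constant $2/\alpha$. Symmetrization and the contraction principle [15, Lemma 6.3 and Theorem 4.12] give, for every nonnegative convex nondecreasing $\Phi$,

$$
\mathbb E\,\Phi(G)\le\mathbb E\,\Phi\Big(\frac8\alpha\max_{f\in\mathcal Z}|\langle f,\zeta\rangle|\Big). \tag{27}
$$

Let $T$ be the maximum of $|\langle u^\flat,\zeta\rangle|/\sqrt{s(A)}$ over all clusters $A$ that occur and all their net points $u$ (zero if there are none). For a cluster of size $s$ we have $|\langle u^\sharp,\zeta\rangle|\le\sqrt s/\kappa$. The net property therefore gives

$$
|\Pi_{U_A}\zeta|\le2(T+1/\kappa)\sqrt s.
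$$

Now $y_A/|y_A|-u_A^\sharp$ is the sum of $u_A^\flat$ and a vector of $U_A$ of norm at most $\kappa^2$. Its inner product with $\zeta$ is thus at most $2(T+\kappa)\sqrt s$ in absolute value. By (25),

$$
\max_{f\in\mathcal Z}|\langle f,\zeta\rangle|\le\sqrt k\,|\Pi_E\zeta|+2(T+\kappa)k/\sqrt\gamma. \tag{28}
$$

For the first term, $\mathbb E|\Pi_E\zeta|^2\le e^{-\tau}\dim E$. For the second, recall that (22) is assumed false. The number of pairs $(A,u)$ with $s(A)=s$ is therefore at most

$$
(\Gamma_lm/w)^s\le\big(C_1^R(B+2)^{R+2}e^B\big)^s.
$$

Apply (5) with $b=\kappa/\sqrt s$, and use $r\tau\ge B$. For large $B$ and all $x\ge3$,

$$
\mathbb P(T>\kappa rx)\le\sum_{s\ge1}e^{2Bs}e^{-Bxs}\le2e^{-B(x-2)}.
$$

Integration gives $\mathbb E(T-4\kappa r)_+^2\le e^{-2B}$ for large $B$.

Take $\Phi(x)=(x-\delta_1k)_+^2$ in (27). By (21), (24) and (28),

$$
\big(\mathbb E(G-\delta_1k)_+^2\big)^{1/2}\le\delta_1k\sqrt w+\frac{16k\,e^{-B}}{\alpha\sqrt\gamma}\le2\delta_1k\sqrt w .
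$$

The last inequality uses $w>e^{-B}(B+2)^{-2}$ and the fact that $B$ is large. By the Cauchy–Schwarz inequality, $\int_\Omega G\,d\mathbb P\le3\delta_1wk$. We abandon the unlisted items. By (26), the loss is at most $4\delta_1wk$.

*Step 4. The cost of a cluster.* Assign each remaining item with mark $l$ to one cluster whose list contains it. Form a *candidate* parcel from each cluster, by uniting its parcels and adding these new items. By Step 2, at most $N_s(\Gamma_l,\tau)$ candidates of size $s$ occur, and each has at most $s/\kappa^2$ new items.

A given candidate of cost $\mathfrak c$ can occur only when its coordinates have the specified marks. By independence, this has probability at most $e^{-\mathfrak c}$. Call a candidate of size $s$ *rare* if

$$
e^{-\mathfrak c}N_s(\Gamma_l,\tau)\le\delta_1\kappa^24^{-s}wk.
$$

We abandon the new items of all rare candidates. The loss is at most $\delta_1wk\sum_ss4^{-s}\le\delta_1wk$.

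Every other candidate satisfies

$$
\mathfrak c+(s-1)\tau<s\log\frac{4\Gamma_lm}{\delta_1\kappa^2w}-\log k\le sB+\Theta_s, \tag{29}
$$

where

$$
\Theta_s=s\log\big(C_2\Lambda^{R+2}/C_*\big)-\log k,\qquad C_2=4C_1^R/(\delta_1\kappa^2).
$$

*Step 5. Packing.* Consider a candidate of size $s$ that is not rare. By (b), its old items fit in $s$ bins. Insert the new items, each of cost $\tau$, for as long as some bin has room.

Suppose that $j\ge1$ new items remain. Every bin then has cost greater than $B-\tau$, so

$$
\mathfrak c>s(B-\tau)+j\tau.
$$

Comparison with (29) gives

$$
(j-1)\tau<\Theta_s. \tag{30}
$$

Choose $C_*\ge C_2\sup_{k\ge1}k^{-\delta_1}\log^{R+2}(ek)$. If $s\le1/\delta_1$, then $\Theta_s\le0$. In this case (30) is impossible, and every new item fits. If $s>1/\delta_1$, then (30) gives, for large $B$,

$$
j\le1+\frac{rs(R+2)\log(B+2)}B\le2\delta_1s.
$$

We abandon the items that do not fit. The sizes at each $\omega$ add up to at most $k$, so the loss is at most $2\delta_1wk$.

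Let $\mathcal D_l(\omega)$ consist of the united clusters, together with the new items that were kept. Properties (a) and (b) hold by construction. Each parcel is determined by a cluster and a subset of one of its lists, so (c) holds by Step 2. The losses in Steps 1, 3, 4 and 5 add up to at most $8\delta_1wk$, which gives (d). This completes the induction and the proof. ∎
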